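# Learning While Watching: Valid Monitoring under Unknown Covariate Shift via Self-Trained Conformal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted-conformal test martingale (WCTM) lets a monitor tolerate a covariate shift whose density ratio is known exactly. In deployment the ratio must be learned. Its estimation errors are not square-summable over time, so adding them up gives no protection over an unlimited horizon. We ask whether it matters *which data* the weights are learned from, and find that the answer reverses the usual advice to split the sample.

Suppose the weights come from a randomly centered ridge logistic regression, trained on the very points being monitored. We prove that, after a burn-in of $m$ points, the entire infinite sequence of $p$-values is close in total variation to an IID uniform sequence. With $n$ calibration points, the distance is $O(m^{-1/2}\log(n+m))$ for finite-dimensional features. It also decays polynomially for nonparametric classes, including log-ratios whose Sobolev smoothness exceeds the dimension. Every betting strategy therefore keeps its false-alarm guarantee, up to a vanishing error, although the shift is unknown.

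Suppose instead that the weights are learned from an independent stream, larger by any fixed factor. Then, already for one binary covariate, a single betting strategy raises a false alarm with probability one against every learner, for almost every shift.

## 1 Introduction

The population served by a deployed model changes, and many such changes are harmless. A useful monitor should absorb a shift in the inputs $X$ and still react to a shift in $Y\mid X$. Prinster, Han, Liu and Saria (2025) designed WATCH for this purpose. It trains a classifier online to estimate the density ratio of the inputs, uses the estimate to weight conformal $p$-values, and bets against their uniformity.

The false-alarm guarantee of WATCH places the correctness of the estimate inside the null hypothesis. It therefore does not cover the ordinary situation in which a shift is harmless and the classifier is still learning it. A perturbation argument cannot close this gap. Even in a parametric model the error at time $t$ is of order $t^{-1/2}$, and $\sum_t t^{-1}$ diverges.

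A small example suggests that accuracy is not the only issue. A hospital's patients are high-risk with unknown probability $r$, and the model's errors are always larger for high-risk patients. Suppose the monitor estimates $r$ by the frequency among its own patients so far, including the current one. Its weighted $p$-values then coincide with standard conformal $p$-values and are exactly IID uniform. Suppose it instead uses the frequency at a second hospital with the same population. This estimate is just as accurate, and it avoids using data twice. Yet, as we show, a bettor can now make a false alarm certain.

The first half of this example relies on a saturated model with one binary covariate. Our main result is that the phenomenon persists with continuous covariates, a nonparametric classifier and a finite calibration set.

Our contributions are as follows.

- **Self-training preserves validity** (Theorem 3.1). We bound the distance between the law of the infinite $p$-value sequence and the IID uniform law. Nothing is assumed about the score, the predictor or $Y\mid X$. To our knowledge, this is the first horizon-free false-alarm bound for WCTMs whose null hypothesis leaves the density ratio to be learned.
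- **The guarantee covers the monitoring pipeline.** Adaptation may be triggered by a second martingale, as in WATCH (Corollary 3.3). With a growing source sample, evidence accumulates at the same rate as for a monitor that knows the shift (Proposition 3.4).
- **Sample splitting destroys validity** (Theorem 3.5), whichever learner is used.

## 2 Background

**Notation:** Observations are pairs $Z=(X,Y)$. A fixed score function assigns a real number $V=\widehat{\mathcal S}(Z)$ to each. Source (calibration) points are IID with law $F$. The monitored stream $Z_1,Z_2,\dots$ is independent of them. The smoothing variables $U_1,U_2,\dots$ are IID uniform on $[0,1]$ and independent of everything else. We write $\Lambda$ for the law of an infinite IID uniform sequence.

### 2.1 Weighted-Conformal $p$-Values

Given scores $v_1,\dots,v_N$ and a probability vector $\tilde w$, the weighted-conformal $p$-value of the point in position $I$ is

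$$
\sum_{j=1}^N\tilde w_j\big[\mathbf 1\{v_j>v_I\}+U\,\mathbf 1\{v_j=v_I\}\big]. \tag{1}
$$

If $I$ has law $\tilde w$ and $U$ is an independent uniform variable, then (1) is exactly uniform. This is the randomized probability integral transform (Tibshirani et al., 2019; Prinster et al., 2025, Lemma 3.1).

### 2.2 Testing by Betting

A *betting martingale* is a sequence of nonnegative functions of the $p$-values seen so far that starts at $1$ and is a martingale under $\Lambda$. By Ville's inequality, it reaches $1/\alpha$ with $\Lambda$-probability at most $\alpha$. A WCTM is a betting martingale evaluated on weighted-conformal $p$-values.

### 2.3 What the Existing Guarantee Assumes

Prinster et al. (2025, Theorem 3.3) show that online weighted $p$-values have law $\Lambda$ under two conditions. The data must be bag-sufficient, and $\tilde w$ must equal the conditional law of the newest point given the unordered data. For the implemented covariate-shift monitor, their Appendix C takes as its null hypothesis that the estimated ratio equals the true ratio and that the empirical calibration distribution equals the true one. We use neither assumption.

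## 3 Theory and Methods: Self-Trained Weighted-Conformal $p$-Values

### 3.1 Testing Objective: Concept Shift under an Unknown Covariate Shift

Fix a measurable feature map $\varphi$ into $\mathbb R^d$ or $\ell^2$, with $|\varphi(x)|\le1$. The null hypothesis is

$$
\mathcal H_0:\qquad Z_t\overset{iid}{\sim}G,\qquad G(dz)=w(x)F(dz),\qquad w(x)\propto e^{\langle\theta,\varphi(x)\rangle},
$$

where both $F$ and $\theta$ are unknown. In particular, $Y\mid X$ does not change.

We include two regularity conditions in $\mathcal H_0$. For an intercept and slope $\zeta=(b,f)$, write

$$
\zeta(x)=b+\langle f,\varphi(x)\rangle,\qquad \|\zeta\|_\varepsilon^2=\mathbb E_F[\zeta(X)^2]+\varepsilon|f|^2 .
$$

We assume that there are $A\ge1$, $\beta\in[0,\tfrac12)$ and $\kappa\in(0,1]$ such that, for all $\zeta$ and all $\varepsilon\in(0,1]$:

- **(A1)** $\ \sup_x\zeta(x)^2\le A\varepsilon^{-\beta}\|\zeta\|_\varepsilon^2$;
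- **(A2)** $\ |\theta|^2\le A$ and $\langle\theta,f\rangle^2\le A\varepsilon^{\kappa-1}\|\zeta\|_\varepsilon^2$.

These are versions of the embedding and source conditions of kernel regression (Fischer and Steinwart, 2020). Section 4 verifies them in examples. Put

$$
\gamma=\min\{\kappa,\,1-2\beta\}\in(0,1].
$$

Throughout, $c$ and $C$ denote positive constants that depend only on $(A,\beta,\kappa)$ and may change from line to line.

### 3.2 Self-Trained Weights

At time $t$ the monitor uses the first $n_t\ge1$ source points, where $(n_t)$ is deterministic and nondecreasing. A fixed calibration set corresponds to $n_t\equiv n$. Set

$$
N_t=n_t+t,\qquad \lambda_t=64\log N_t,\qquad \xi_t=(B_j(\lambda_t))_j,
$$

where the $B_j$ are independent standard Brownian motions, one per feature, independent of the data. The series $\langle\xi_t,\varphi(x)\rangle$ converges almost surely at every data point. The monitor then takes three steps.

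1. **Pool.** Combine the source points with $Z_1,\dots,Z_t$. Give the stream points the label $a_i=1$ and the source points the label $a_i=0$.

2. **Classify.** Minimize over $(b,f)$ the objective
$$
\sum_{i=1}^{N_t}\big[\log(1+e^{\eta_i})-a_i\eta_i\big]+\frac{\lambda_t}{2}|f|^2,\qquad \eta_i=b+\Big\langle f+\frac{\xi_t}{\lambda_t},\varphi(x_i)\Big\rangle. \tag{2}
$$
Let $\hat q_i=1/(1+e^{-\eta_i})$ be the fitted probabilities. They sum to $t$ because the intercept is unpenalized.

3. **Weight.** Let $P_t$ be the $p$-value (1) of $Z_t$ within the pool, with $\tilde w_i=\hat q_i/t$ and $U=U_t$.

Problem (2) is logistic regression with weight decay toward a random center. It is strictly convex and can be solved using only the kernel $\langle\varphi(x),\varphi(x')\rangle$. It requires no knowledge of $A$, $\beta$ or $\kappa$.

Besides fixing this learner, we depart from WATCH by keeping the stream points in the reference pool.

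### 3.3 The Whole Sequence Is Nearly IID Uniform

**Theorem 3.1 (Joint validity of self-trained $p$-values).** *Assume $\mathcal H_0$. For a burn-in $m\ge1$, let*

$$
\delta_m=\Big(\sum_{t>m}(\lambda_t/t)^{1+\gamma}\Big)^{1/2}.
$$

*If $\delta_m\le c$, then for every Borel set $\mathcal E\subseteq[0,1]^\infty$,*

$$
\big|\mathbb P\{(P_{m+1},P_{m+2},\dots)\in\mathcal E\}-\Lambda(\mathcal E)\big|\le C\delta_m\sqrt{\Lambda(\mathcal E)}+Cm^{-60}. \tag{3}
$$

*In particular, the law of $(P_t)_{t>m}$ is within $C\delta_m$ of $\Lambda$ in total variation.*

For a fixed calibration set of any size $n$, we have $\delta_m\le Cm^{-\gamma/2}\log(n+m)$. For $n_t=t^2$, we have $\delta_m\le Cm^{-\gamma/2}\log(m+1)$.

**Proof Sketch:** The full proof is in Appendix B. Given the past data, $P_t$ is generally not uniform, because the classifier has estimation error. We therefore condition in the opposite direction of time.

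The classifier sees the labels $a_i$ only through the noisy feature sum

$$
S_t=\xi_t+\sum_{j\le t}\varphi(X_j).
$$

All later $p$-values see the past only through $S_t$ and the unordered pool. Given these two objects, the labels follow a Gibbs measure with a quadratic interaction. Up to the ridge bias, the first-order conditions of (2) are the mean-field equations of that measure.

The classifier thus approximates the *conditional* label probabilities far better than it approximates the population ones. The $\chi^2$ error of the weights is $O((\lambda_t/t)^{1+\gamma})$, which is summable. The main technical step is a dimension-free bound on the mean-field error (Lemma B.2). The noise $\xi_t$ is what allows that bound to hold without a density assumption on the features.

### 3.4 Self-Trained WCTMs for Continual Monitoring

**Corollary 3.2 (False-alarm control).** *Under the conditions of Theorem 3.1, every betting martingale $M$ applied to $(P_t)_{t>m}$ satisfies*

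$$
\mathbb P\big(\exists t:\ M_t\ge1/\alpha\big)\le\alpha+C\delta_m\sqrt\alpha+Cm^{-60}. \tag{4}
$$

Inequality (3) applies equally to the alarm events of CUSUM and Shiryaev–Roberts procedures.

In WATCH the time of the covariate shift is unknown. Adaptation starts at the time $t_{\rm ad}$ when a standard conformal test martingale on the covariates, the $X$-CTM, crosses a threshold.

**Corollary 3.3 (Dynamic initialization).** *Suppose the deployment observations are independent, with law $F$ up to an unknown deterministic time $t_0$ and law $G$ afterwards. Let $t_{\rm ad}$ be the first time an $X$-CTM reaches $1/\alpha'$. Run the monitor above, with fresh randomness, on the observations after $t_{\rm ad}$. If $\delta_m\le c$, the probability of ever raising an alarm is at most $\alpha'$ plus the right side of (4).*

### 3.5 Detection of Concept Shift

A classifier that memorized its labels would also give valid $p$-values, since it would ignore the source sample. The next result shows that our weights keep the information in that sample.

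**Proposition 3.4 (Oracle growth rate).** *Let $F$ and $G$ be as in $\mathcal H_0$, and take $n_t=t^2$. Let the stream be IID from any law $Q$ with $Q_X=G_X$. Let*

$$
P_t^\circ=\big[G(V>v)+U_t\,G(V=v)\big]_{v=V_t}
$$

*be the $p$-value of a monitor that knows both $F$ and $w$. Then $P_t-P_t^\circ\to0$ almost surely. Consequently, for every continuous positive betting function $h$ on $[0,1]$,*

$$
\frac1T\log\prod_{t=m+1}^Th(P_t)\longrightarrow\mathbb E_Q\log h(P_1^\circ)\qquad\text{almost surely.}
$$

### 3.6 Sample Splitting Fails for Every Learner

We now formalize the example from the introduction. Let $X\in\{0,1\}$, let $Y\mid X$ be uniform on $(X,X+1)$, and let $V=Y$. The source has $X\sim\mathrm{Bernoulli}(1/2)$. The stream has $X\sim\mathrm{Bernoulli}(r)$, with $r\in(0,1)$ unknown. This is an instance of $\mathcal H_0$ with $\varphi(x)=x$.

Grant the monitor exact knowledge of $F$, so that calibration error plays no role. Choosing weights then amounts to choosing an estimate $\hat r_t\in[0,1]$, and the weighted $p$-value is

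$$
P_t=\begin{cases}\hat r_t(2-Y_t),&X_t=1,\\ \hat r_t+(1-\hat r_t)(1-Y_t),&X_t=0.\end{cases} \tag{5}
$$

The choice $\hat r_t=r$ gives exactly IID uniform $p$-values. So does $\hat r_t=t^{-1}\sum_{j\le t}X_j$, because (5) is then the standard smoothed conformal $p$-value of $X_t$.

A *split learner* computes $\hat r_t$ from a random seed and the first $k_0t$ terms of an auxiliary IID $\mathrm{Bernoulli}(r)$ sequence. The seed, the auxiliary sequence and the monitored stream are independent. The positive integer $k_0$ and the measurable learning rule are arbitrary.

**Theorem 3.5 (Certain false alarms under splitting).** *For each burn-in $m$ there is one betting martingale $M$ with the following property. For every split learner and Lebesgue-almost every $r$, applying $M$ to the $p$-values (5) with $t>m$ gives $M_t\to\infty$ almost surely. In particular, the law of these $p$-values is singular with respect to $\Lambda$.*

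A monitor that knows $F$ can simulate source points. Theorem 3.1 and Proposition 3.4 therefore apply to self-trained weights in this same setting.

## 4 Examples

### 4.1 Logistic Regression on Finitely Many Features

Let $\varphi$ take values in $\mathbb R^d$, with $\operatorname{Cov}_F\varphi(X)\succeq\sigma^2I$ for some $\sigma>0$. Then

$$
|f|\le\|\zeta\|_\varepsilon/\sigma,\qquad |\zeta(x)|\le|\mathbb E_F\zeta(X)|+2|f|.
$$

So (A1) and (A2) hold with $\beta=0$ and $\kappa=1$, and $A$ depends only on $\sigma$ and $|\theta|$. The total variation error is $O(m^{-1/2}\log(n+m))$.

### 4.2 Nonparametric Shifts

Let $F_X$ have a density bounded below on the $d$-dimensional torus. Let $(e_j)$ be the nonconstant real Fourier basis, with frequencies $k_j$. Take $\varphi_j\propto\tau_j^{1/2}e_j$, where $\tau_j=(1+|k_j|)^{-2\nu}$ and $\nu>d$.

Up to a constant factor, $\|\zeta\|_\varepsilon^2$ is at least $b^2+\sum_j(\tau_j+\varepsilon)f_j^2$. Since $\sum_j\tau_j/(\tau_j+\varepsilon)=O(\varepsilon^{-d/2\nu})$, Cauchy–Schwarz gives (A1) with $\beta=d/(2\nu)$.

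Suppose $\log w$ has Sobolev smoothness $\nu'\in(\nu,2\nu]$. Then $\sum_j\theta_j^2\tau_j^{-\kappa}<\infty$ for $\kappa=\nu'/\nu-1$. Cauchy–Schwarz and the inequality $\tau^\kappa\varepsilon^{1-\kappa}\le\tau+\varepsilon$ give (A2).

Thus every smoothness $\nu'>d$ is covered by a suitable kernel. The ratio itself can only be estimated at a nonparametric rate over such a class. Nevertheless, the infinite $p$-value sequence approaches $\Lambda$ polynomially fast in the burn-in.

## 5 Summary and Future Directions

A WCTM does not need the true density ratio. Its weights must track the conditional law of the newest point given what the monitor remembers, and a logistic classifier trained on the monitored data does this with summable error. An equally accurate estimate from independent data need not.

The results have limits. The constants are not explicit, the factor $64$ is not optimized, and we report no experiments. The shift is a single change with bounded log-ratio. With a fixed calibration set, the pool is gradually diluted by stream data, as it is for standard conformal martingales. Theorem 3.5 exhibits one betting strategy that fails, and makes no claim about the composite jumper strategy used in WATCH.

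It remains open whether $\beta<1/2$ and the random centering are necessary. Continually drifting shifts and learned feature maps are natural next cases.

---

# Appendix

## A Related Works

**Monitoring with estimated quantities:** Shaer et al. (2026), Liu et al. (2026) and Kuang and Xia (2026) account for a finite reference set when the null hypothesis allows no shift. Choi (2026) monitors a covariate correction that is fixed in advance. For sequential conditional independence testing with estimated nuisances, He and Sutherland (2026) bound the inflation of the level by the exponential of a sum of per-step errors, which grows with the horizon. Waudby-Smith et al. (2023) obtain time-uniform validity as a burn-in grows, for a particular conditional independence statistic. Theorem 3.1 also uses a burn-in, and it covers every function of the $p$-value sequence at once.

**Estimated weights at a fixed sample size:** Hu and Lei (2020) test the covariate-shift hypothesis using conformal ranks and an estimated ratio. Pournaderi (2026) derives coverage limits under parametric ratio estimates. That paper shows that fitting on the calibration covariates can reduce variance, in the spirit of Hirano et al. (2003). The pooled weights $\hat q_i/t$ are a penalized form of the classical case-control estimator (Qin and Zhang, 1997). These works do not concern the joint law of online $p$-values.

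**Recursive residuals and online compression models:** Sequential refitting gives exactly independent residuals in special models (O'Reilly and Quesenberry, 1973; Brown et al., 1975). It also preserves the limiting law of certain parametric test statistics (Seillier-Moiseiwitsch et al., 1992). Our time reversal is that of Vovk (2002, 2003), and Lemma B.1 is an approximate form of his validity theorem for online compression models.

**Sources of the techniques:** Barber and Janson (2022) perturb an objective by a random linear term so that one can condition on its optimizer, in fixed-sample parametric testing. Random centering also appears in Osband et al. (2018). Fourier analysis of conditioned Bernoulli variables around a maximum-entropy solution goes back to Hájek (1964) and Barvinok and Hartigan (2010). Step 1 of Lemma B.2 is the Gaussian domination argument for sine-Gordon measures (Fröhlich and Park, 1978), which we reprove in the form needed.

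## B Proof of Theorems

Besides textbook facts, we use two published inequalities.

- **Pinelis (1994, Theorem 3.5).** If $W_1,\dots,W_N$ are independent, centered elements of a separable Hilbert space with norms at most $R$, then $\mathbb P(\|\sum_iW_i\|\ge x)\le2e^{-x^2/(2NR^2)}$.
- **Brascamp and Lieb (1976).** If a probability density on a convex set is proportional to $e^{-\mathcal V}$, with $\nabla^2\mathcal V\succeq H_0$ for a fixed matrix $H_0\succ0$, then $\operatorname{Var}(\omega)\le\mathbb E[\nabla\omega^\top H_0^{-1}\nabla\omega]$ for smooth $\omega$.

### B.1 Reversing Time

Fix $t$ and write $n,N,\lambda$ for $n_t,N_t,\lambda_t$. List the pool in a fresh uniformly random order $z=(z_1,\dots,z_N)$. Let $a$ be the label vector and $I$ the position of $Z_t$. Define

$$
K_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle,\qquad \vartheta_i=\langle\theta,\varphi(x_i)\rangle,\qquad g_i=\langle\xi_t,\varphi(x_i)\rangle/\lambda,
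$$

and let $s_i=\langle S_t,\varphi(x_i)\rangle$, so that $s=\lambda g+Ka$.

The first-order conditions of (2) are $\sum_i\hat q_i=t$ and $\lambda f=\sum_i(a_i-\hat q_i)\varphi(x_i)$. They give

$$
\operatorname{logit}\hat q=b\mathbf 1+(s-K\hat q)/\lambda,\qquad \textstyle\sum_i\hat q_i=t. \tag{6}
$$

These are the Lagrange conditions for minimizing the strictly convex function

$$
\sum_i\big[q_i\log q_i+(1-q_i)\log(1-q_i)\big]+\frac{q^\top Kq-2s^\top q}{2\lambda}
$$

subject to $\sum_iq_i=t$. Hence $\hat q$ is a permutation-equivariant function of $(z,S_t)$.

The density of $(z,a,I)$ with respect to $F^N$ and counting measure is proportional to

$$
\mathbf 1\Big\{\sum_ia_i=t,\ a_I=1\Big\}\,e^{a^\top\vartheta}.
$$

Given these variables, $S_t$ is the Gaussian vector $\xi_t$ shifted by $\sum_ia_i\varphi(x_i)\in\ell^2$. The Cameron–Martin formula and Bayes' rule give

$$
\mathbb P(a=a'\mid z,S_t)\propto\mathbf 1\Big\{\sum_ia'_i=t\Big\}\exp\Big(a'^\top\vartheta+\frac{a'^\top s}{\lambda}-\frac{a'^\top Ka'}{2\lambda}\Big). \tag{7}
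$$

Let $\mu_i$ be the mean of the $i$th coordinate under (7). Given $(z,a,S_t)$, the position $I$ is uniform on $\{i:a_i=1\}$. Therefore $\mathbb P(I=i\mid z,S_t)=\mu_i/t$. The $\chi^2$ divergence of this law from the weights is

$$
\chi_t=\sum_i\frac{(\mu_i-\hat q_i)^2}{t\,\hat q_i}.
$$

It depends only on $S_t$ and the unordered pool.

**Lemma B.1.** *For any deterministic $\bar\chi_t\ge0$ with finite sum, and any Borel set $\mathcal E$,*

$$
\big|\mathbb P\{(P_t)_{t>m}\in\mathcal E\}-\Lambda(\mathcal E)\big|\le\Big[\Lambda(\mathcal E)\big(e^{\sum_{t>m}\bar\chi_t}-1\big)\Big]^{1/2}+\sum_{t>m}\mathbb P(\chi_t>\bar\chi_t).
$$

*Proof.* Put $\tilde P_t=P_t$ if $\chi_t\le\bar\chi_t$, and $\tilde P_t=U_t$ otherwise. The last sum bounds the probability that the two sequences differ.

Let $\mathcal G_t$ be generated by $(z,S_t)$ and by everything that arrives after time $t$: the later stream points, source points, smoothing variables and Brownian increments. These later variables are independent of $(z,a,I,\xi_t,U_t)$. So, given $\mathcal G_t$, the position $I$ has law $\mu/t$ and $U_t$ is an independent uniform variable.

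Given $\mathcal G_t$, the value $P_t$ is a fixed function of $(I,U_t)$. It would be uniform if $I$ had law $\hat q/t$. By the data-processing inequality, the conditional law of $\tilde P_t$ has $\chi^2$ divergence at most $\bar\chi_t$ from the uniform law.

For $t'>t$, the unordered pool at time $t'$ is $\mathcal G_t$-measurable, as are $S_{t'}$, $Z_{t'}$ and $U_{t'}$. Hence so is $\tilde P_{t'}$. Fix $T$. By convexity of the divergence, $\tilde P_t$ given $\tilde P_{t+1},\dots,\tilde P_T$ has a conditional density $l_t$ with $\int l_t^2\,dp_t\le1+\bar\chi_t$.

The joint density of $\tilde P_{m+1},\dots,\tilde P_T$ is $l=\prod_tl_t$. Integrating out $p_{m+1},p_{m+2},\dots$ in that order gives

$$
\int(l-1)^2\le\prod_t(1+\bar\chi_t)-1\le e^{\sum_t\bar\chi_t}-1.
$$

Cauchy–Schwarz now proves the bound for $(\tilde P_t)$ when $\mathcal E$ depends on finitely many coordinates. The monotone class theorem extends it to all Borel sets. ∎

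### B.2 Accuracy of the Mean-Field Approximation

Let $\Phi$ be a matrix with $N$ rows, each of norm at most $1$, and let $K=\Phi\Phi^\top$. Put $\mathbf X=[\mathbf 1,\Phi]$ and $J=\operatorname{diag}(0,1,\dots,1)$. For a positive diagonal matrix $D=\operatorname{diag}(D_i)$, define

$$
H=\mathbf X^\top D\mathbf X+\lambda J,\qquad \Gamma=\Gamma(D)=\mathbf XH^{-1}\mathbf X^\top .
$$

Since $\mathbf X^\top D\mathbf X\preceq H$, we have

$$
\Gamma D\Gamma\preceq\Gamma\preceq D^{-1},\qquad \Gamma_{ii}=\sup_{\zeta\ne0}\frac{(\mathbf X\zeta)_i^2}{\zeta^\top H\zeta}\ge\frac1{\operatorname{tr}D}. \tag{8}
$$

The last inequality follows by taking $\zeta=(1,0)$.

**Lemma B.2.** *Let $q\in(0,1)^N$ have integer sum $t$, and let $\lambda\ge64\log N$. Put $D_i=q_i(1-q_i)$, $L=\operatorname{tr}D$ and $\rho=\max_i\Gamma(D)_{ii}$. Let $\mu$ be the mean of the law on $\{0,1\}^N$ proportional to*

$$
\mathbf 1\Big\{\sum_ia_i=t\Big\}\,e^{-(a-q)^\top K(a-q)/(2\lambda)}\prod_iq_i^{a_i}(1-q_i)^{1-a_i}. \tag{9}
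$$

*There are absolute constants $c,C>0$ such that $L\rho^2\le c$ implies*

$$
\sum_i\frac{(\mu_i-q_i)^2}{D_i}\le CL\rho^2.
$$

*Proof.* By (8), $1/L\le\rho\le L\rho^2\le c$.

Let $\zeta=(b,f)$ with $b\in[-\pi,\pi]$. Put $u=\mathbf X\zeta$ and $d\sigma=e^{-\lambda|f|^2/2}\,db\,df$. The product of the first two factors in (9) is proportional to $\int e^{\mathrm iu^\top(a-q)}d\sigma$. For $a_j\sim\mathrm{Bernoulli}(q_j)$, set

$$
\begin{aligned}
\psi_j(v)&=\mathbb Ee^{\mathrm iv(a_j-q_j)}=e^{-\mathrm iq_jv}\big(1+q_j(e^{\mathrm iv}-1)\big),\\
\tilde\psi_j(v)&=\mathbb E\big[(a_j-q_j)e^{\mathrm iv(a_j-q_j)}\big]=D_je^{-\mathrm iq_jv}(e^{\mathrm iv}-1).
\end{aligned}
$$

With $\Psi=\prod_j\psi_j(u_j)$, summing over $a$ yields

$$
\mu_i-q_i=\frac{\int\tilde\psi_i(u_i)\prod_{j\ne i}\psi_j(u_j)\,d\sigma}{\int\Psi\,d\sigma}. \tag{10}
$$

We have $|\psi_j(v)|^2=1-2D_j(1-\cos v)$. Define

$$
\bar\Psi=\exp\Big(-\sum_jD_j(1-\cos u_j)\Big).
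$$

The integrands in the numerator and denominator of (10) have moduli at most $4D_i\bar\Psi$ and $\bar\Psi$, respectively.

*Step 1: Localization.* Let $\Pi_0$ be the probability measure proportional to $\bar\Psi\,d\sigma$, and let

$$
\Omega=\{|b|\le3/4,\ \|\Phi f\|_\infty\le1/4\}.
$$

We can write $\bar\Psi=\mathbb Ee^{\mathrm iW^\top u}$, where the $W_j$ are independent and each is the difference of two independent $\mathrm{Poisson}(D_j/2)$ variables. For any vector $v$, integration over $b$ and $f$ gives

$$
\int e^{\langle v,f\rangle}\bar\Psi\,d\sigma=\Big(\int d\sigma\Big)e^{|v|^2/2\lambda}\;\mathbb E\Big[\mathbf 1\Big\{\sum_jW_j=0\Big\}e^{-|\Phi^\top W|^2/2\lambda}\cos\frac{\langle v,\Phi^\top W\rangle}\lambda\Big].
$$

Bounding the cosine by $1$ shows that $\mathbb E_{\Pi_0}e^{\langle v,f\rangle}\le e^{|v|^2/2\lambda}$. Hence

$$
\Pi_0(\|\Phi f\|_\infty>1/4)\le2Ne^{-\lambda/32}\le2/N.
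$$

Now fix $f$ with $\|\Phi f\|_\infty\le1/4$. If $|b|>3/4$, then $\cos u_j\le\cos(1/2)$ for all $j$. If $|b|\le1/8$, then $\cos u_j\ge\cos(3/8)$ for all $j$. The conditional probability of $|b|>3/4$ is therefore at most $8\pi e^{-(\cos(3/8)-\cos(1/2))L}$. Since $L\le N$, we obtain

$$
\Pi_0(\Omega^c)\le C/L\le C\rho\le1/2 .
$$

*Step 2: Moments.* The set $\Omega$ is convex and symmetric, and $\|u\|_\infty\le1$ on it. Let $\Pi_1$ and $\Pi_2$ be the probability measures on $\Omega$ proportional to $\bar\Psi\,d\sigma$ and $|\Psi|\,d\sigma$. Both are symmetric. For $|v|\le1$,

$$
(-\log|\psi_j|)''(v)=\frac{D_j\cos v}{|\psi_j(v)|^2}+\frac{2D_j^2\sin^2v}{|\psi_j(v)|^4}\ge D_j\cos v\ge D_j/2.
$$

Both measures thus have potentials with Hessian at least $H/2$. Apply the Brascamp–Lieb inequality to linear functions and to $u_j^2$. Under either measure,

$$
\mathbb E[uu^\top]\preceq2\Gamma,\qquad \mathbb Eu_j^2\le2\rho,\qquad \mathbb Eu_j^4\le20\rho^2. \tag{11}
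$$

Since $\log(1-x)\ge-x-x^2$ on $[0,1/4]$, we have $|\Psi|\ge\bar\Psi e^{-\sum_jD_ju_j^4}$ on $\Omega$. Jensen's inequality under $\Pi_1$ gives

$$
\mathcal I:=\int_\Omega|\Psi|\,d\sigma\ge e^{-20L\rho^2}\int_\Omega\bar\Psi\,d\sigma.
$$

Together with Step 1, this yields

$$
\int_{\Omega^c}\bar\Psi\,d\sigma\le C\rho\,\mathcal I. \tag{12}
$$

*Step 3: The phase.* For $|v|\le1$ we have $|\psi_j(v)|^2\ge3/4$. So, uniformly in $q_j$,

$$
\frac{\tilde\psi_j(v)}{\psi_j(v)}=D_j\big(\mathrm iv+O(v^2)\big). \tag{13}
$$

Let $\omega_j$ be the continuous argument of $\psi_j$ on $[-1,1]$, with $\omega_j(0)=0$. It is odd. Because $\psi_j'=\mathrm i\tilde\psi_j$, equation (13) gives

$$
|\omega_j'(v)|=|\operatorname{Im}(\psi_j'/\psi_j)(v)|\le CD_jv^2.
$$

On $\Omega$ we have $\Psi=|\Psi|e^{\mathrm i\omega}$, where $\omega=\sum_j\omega_j(u_j)$ is an odd function of $\zeta$. From here on, expectations are under $\Pi_2$. The Brascamp–Lieb inequality, (8) and (11) give

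$$
\mathbb E\omega^2\le2\sum_j\frac{\mathbb E[\omega_j'(u_j)^2]}{D_j}\le CL\rho^2.
$$

By (12) and symmetry, the denominator of (10) is $\mathcal I\,(\mathbb E\cos\omega+O(\rho))$. Its modulus is at least $\mathcal I/2$ when $c$ is small. By (11)–(13) and symmetry, the numerator is

$$
\mathcal I\,D_i\big(-\mathbb E[u_i\sin\omega]+O(\rho)\big).
$$

For any unit vector $v$, Cauchy–Schwarz together with (8) and (11) shows that

$$
\big(\mathbb E[v^\top D^{1/2}u\,\sin\omega]\big)^2\le2\,\mathbb E\omega^2.
$$

Taking the supremum over $v$ gives $\sum_iD_i(\mathbb E[u_i\sin\omega])^2\le2\,\mathbb E\omega^2$. Therefore

$$
\sum_i\frac{(\mu_i-q_i)^2}{D_i}\le C\,\mathbb E\omega^2+CL\rho^2\le CL\rho^2.\qquad∎
$$

### B.3 Comparison of Two Logistic Fits

Let $q^*$ be the fit obtained from (2) after adding the offset $\vartheta_i$ to each $\eta_i$. This fit is used only in the analysis. As in (6),

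$$
\operatorname{logit}q^*=b^*\mathbf 1+\vartheta+(s-Kq^*)/\lambda,\qquad \textstyle\sum_iq_i^*=t.
$$

Expanding the quadratic form in (9) now shows that **the conditional law (7) is exactly (9) with $q=q^*$.**

Define the population quantities

$$
q_i^\circ=\frac{t\,w(x_i)}{n+t\,w(x_i)},\qquad D_i^\circ=q_i^\circ(1-q_i^\circ),\qquad \ell=\frac{nt}N,\qquad \varepsilon=\frac\lambda\ell,\qquad \bar\rho=\frac{\varepsilon^{-\beta}}\ell.
$$

By (A2), $c_0\le w\le1/c_0$ with $c_0=e^{-2\sqrt A}$. Hence $D_i^\circ\asymp\ell/N$ and $1-q_i^\circ\asymp n/N$. We will use the identities

$$
\lambda\bar\rho=\varepsilon^{1-\beta},\qquad \lambda\ell\bar\rho^2=\varepsilon^{1-2\beta}. \tag{14}
$$

**Lemma B.3.** *There is $\varepsilon_0>0$, depending only on $(A,\beta,\kappa)$, such that if $\varepsilon\le\varepsilon_0$, the following hold with probability at least $1-CN^{-62}$:*

1. *$\max_i\Gamma(D^\circ)_{ii}\le C\bar\rho$;*
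2. *the logits of $\hat q$ and of $q^*$ differ from those of $q^\circ$ by at most $C\varepsilon^{(1-\beta)/2}\le1$;*
3. *$\sum_i(\hat q_i-q_i^*)^2/D_i^\circ\le C\lambda\varepsilon^\gamma$.*

*Only the laws of the covariates enter this statement.*

*Proof.* Both optimal slopes $f$ lie in the span of the $\varphi(x_i)$. Work in orthonormal coordinates on that span, and let $\Phi$ have rows $\varphi(x_i)$. Then $\vartheta=\Phi\theta'$, where $\theta'$ is the projection of $\theta$. Also $\lambda g=\Phi\xi'$, where $\xi'\sim\mathcal N(0,\lambda I)$ given the data. Put $\bar\theta=(0,\theta')$ and $\bar\xi=(0,\xi')$. In this proof, $H$ and $\Gamma$ are formed from $D^\circ$.

*Step 1: The design.* Consider the Hilbert space of pairs $\zeta$ with norm $\|\cdot\|_\varepsilon$. By (A1), evaluation at $x$ has a representer $k_x$ with $\|k_x\|_\varepsilon^2\le A\varepsilon^{-\beta}$.

Apply Pinelis's inequality in Hilbert–Schmidt norm to the centered operators $k_x\otimes k_x$ of the $N$ independent pool points. Their average has norm at most $c_0/2$, except with probability

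$$
2\exp(-cN\varepsilon^{2\beta})\le2\exp(-c\lambda\varepsilon^{2\beta-1})\le2e^{-\lambda},
$$

provided $\varepsilon_0$ is small. Each pool point has a law that dominates $c_0F$. Outside the exceptional event, therefore, every $\zeta$ satisfies

$$
\frac1N\sum_i\zeta(x_i)^2+\varepsilon|f|^2\ge\frac{c_0}2\|\zeta\|_\varepsilon^2.
$$

It follows that $\zeta^\top H\zeta\ge c\ell\|\zeta\|_\varepsilon^2$. Conditions (A1) and (A2) now give

$$
\max_i\Gamma_{ii}\le C\bar\rho,\qquad \lambda^2\bar\theta^\top H^{-1}\bar\theta\le C\lambda\varepsilon^\kappa. \tag{15}
$$

This proves claim 1. It also shows that $e^{\rm bias}=\lambda\mathbf XH^{-1}\bar\theta$ satisfies

$$
\|e^{\rm bias}\|_\infty^2\le C\lambda\bar\rho,\qquad \sum_iD_i^\circ(e_i^{\rm bias})^2\le C\lambda\varepsilon^\kappa. \tag{16}
$$

*Step 2: The noise.* Let

$$
e^{\rm noise}=\Gamma(a-q^\circ)+\mathbf XH^{-1}\bar\xi.
$$

Given the data, the $i$th coordinate of the second term is a centered Gaussian variable. Its variance is at most $\Gamma_{ii}$, because $\lambda J\preceq H$.

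For the first term, consider an auxiliary model in which the pairs $(a_i,x_i)$ are IID. In it, $a_i\sim\mathrm{Bernoulli}(t/N)$, and $x_i$ has law $G_X$ if $a_i=1$ and law $F_X$ otherwise. Our shuffled pool follows this model conditioned on $\sum_ia_i=t$. That event has probability at least $1/(N+1)$, since $t$ is the binomial mode.

In the auxiliary model, the $a_i$ are independent $\mathrm{Bernoulli}(q_i^\circ)$ variables given the covariates. The event (15) depends only on the covariates. On it, $|\Gamma_{ij}|\le C\bar\rho$, and the variance $(\Gamma D^\circ\Gamma)_{ii}$ is at most $C\bar\rho$. Bernstein's inequality bounds each coordinate of $\Gamma(a-q^\circ)$ by $C(\sqrt{\lambda\bar\rho}+\lambda\bar\rho)$, except with probability $2e^{-\lambda}$.

Take a union bound over $i$, multiply by $N+1$ for the conditioning, and use $\lambda\bar\rho\le1$. With probability at least $1-CN^2e^{-\lambda}=1-CN^{-62}$, the bounds (15) and (16) hold and

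$$
\|e^{\rm noise}\|_\infty+\|e^{\rm bias}\|_\infty\le C_1\sqrt{\lambda\bar\rho}, \tag{17}
$$

where $C_1$ depends only on $(A,\beta,\kappa)$.

*Step 3: The nonlinear terms.* Write candidate logits as $\operatorname{logit}q^\circ+e$, with $e=\mathbf X\Delta$. Write the corresponding probabilities as $q^\circ+D^\circ e+R(e)$. The logistic function $\varsigma$ satisfies $|\varsigma''|\le\varsigma'$, so $|R_i(e)|\le CD_i^\circ e_i^2$ whenever $|e_i|\le1$.

The first-order condition for $\hat q$ reads

$$
H\Delta=\mathbf X^\top\big(a-q^\circ-R(e)\big)+\bar\xi-\lambda\bar\theta.
$$

The condition for $q^*$ is the same without the term $\lambda\bar\theta$. In terms of $e$, the two conditions become

$$
\hat e=e^{\rm noise}-e^{\rm bias}-\Gamma R(\hat e),\qquad e^*=e^{\rm noise}-\Gamma R(e^*). \tag{18}
$$

Conversely, a solution of either equation in (18) yields a solution $\Delta$ of the corresponding first-order condition. By strict convexity it is the actual fit.

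For $\|e\|_\infty\le1$, (8) gives $R^\top\Gamma R\le\sum_iR_i^2/D_i^\circ\le C\ell\|e\|_\infty^4$. Hence

$$
\|\Gamma R(e)\|_\infty\le C\sqrt{\ell\bar\rho}\,\|e\|_\infty^2,\qquad \sum_iD_i^\circ(\Gamma R(e))_i^2\le C\ell\|e\|_\infty^4. \tag{19}
$$

Let $e_{\max}=2C_1\sqrt{\lambda\bar\rho}$, which is at most $1$ when $\varepsilon_0$ is small. On the cube $\|e\|_\infty\le e_{\max}$, (14) and (19) give

$$
\|\Gamma R(e)\|_\infty\le C\varepsilon^{1/2-\beta}e_{\max}\le e_{\max}/2.
$$

By (17), each right side in (18) maps this cube continuously into itself. Brouwer's theorem places both $\hat e$ and $e^*$ in the cube, which is claim 2.

Finally, subtract the two equations in (18). The term $e^{\rm noise}$ cancels. By (14), (16) and (19),

$$
\sum_iD_i^\circ(\hat e_i-e_i^*)^2\le C\lambda\varepsilon^\kappa+C\ell\lambda^2\bar\rho^2\le C\lambda\varepsilon^\gamma.
$$

Since $|\hat q_i-q_i^*|\le CD_i^\circ|\hat e_i-e_i^*|$, claim 3 follows. ∎

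### B.4 Proof of Theorem 3.1

We show that, for every $t>m$,

$$
\mathbb P\big\{\chi_t>C(\lambda_t/t)^{1+\gamma}\big\}\le CN_t^{-62}. \tag{20}
$$

Lemma B.1 then gives (3). The total variation bound follows because $\delta_m\ge1/(m+1)$.

By choosing $c$ in the hypothesis $\delta_m\le c$, we may assume that $\lambda_t/t$ is below any fixed constant for all $t>m$.

*Case 1: $\varepsilon\le\varepsilon_0$.* Work on the event of Lemma B.3. By claim 2, $D_i^*:=q_i^*(1-q_i^*)\asymp D_i^\circ$. Hence $\operatorname{tr}D^*\asymp\ell$. Claim 1 and the variational formula in (8) give $\max_i\Gamma(D^*)_{ii}\le C\bar\rho$.

By (14), $\ell\bar\rho^2\le\varepsilon^{1-2\beta}$. After decreasing $\varepsilon_0$ if necessary, Lemma B.2 applies with $q=q^*$ and gives

$$
\sum_i\frac{(\mu_i-q_i^*)^2}{D_i^\circ}\le C\varepsilon^{1-2\beta}.
$$

Combine this with claim 3 and with $D_i^\circ/\hat q_i\le Cn/N=C\ell/t$. Since $\ell\le t$,

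$$
\chi_t\le C\frac{\ell}{t^2}\lambda\varepsilon^\gamma=C\frac{\lambda^{1+\gamma}\ell^{1-\gamma}}{t^2}\le C(\lambda/t)^{1+\gamma}.
$$

*Case 2: $\varepsilon>\varepsilon_0$.* Here $\min\{n,t\}\le2\ell<2\lambda/\varepsilon_0<t$, so $n\le C\lambda$. Given the data, each $g_i$ is a centered Gaussian variable with variance at most $1/\lambda$. Thus $\|g\|_\infty\le2$, except with probability $2Ne^{-2\lambda}$. Work on this event.

By (6), $\operatorname{logit}\hat q=b\mathbf 1+g+K(a-\hat q)/\lambda$. The vectors $\mathbf 1-a$ and $\mathbf 1-\hat q$ are nonnegative and each sums to $n$, so $\|a-\hat q\|_1\le2n$. Any two logits therefore differ by at most $C$. It follows that $1-\hat q_i\le C(1-\hat q_j)$ for all $i,j$, and averaging over $j$ gives

$$
1-\hat q_i\le Cn/N\le1/2.
$$

Up to a term that does not depend on $a'$, the exponent in (7) equals

$$
a'^\top(\vartheta+g)-\frac{(a'-a)^\top K(a'-a)}{2\lambda}.
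$$

Every admissible $a'$ has $\|a'-a\|_1\le2n$. Swapping two coordinates of $a'$ therefore changes this exponent by at most $C+4n/\lambda\le C$. Consequently $1-\mu_i\le C(1-\mu_j)$ for all $i,j$. Since $\sum_j(1-\mu_j)=n$, we get $1-\mu_i\le Cn/N$. Thus

$$
\chi_t\le\frac{Cn^2}{Nt}\le C(\lambda/t)^2\le C(\lambda/t)^{1+\gamma}.
$$

This proves (20) in both cases. ∎

### B.5 Proofs of Corollaries 3.2 and 3.3 and Proposition 3.4

*Corollary 3.2.* Apply (3) to the event that $M$ reaches $1/\alpha$. By Ville's inequality, this event has $\Lambda$-probability at most $\alpha$. ∎

*Corollary 3.3.* The time $\tau=\max\{t_{\rm ad},t_0\}$ is a stopping time for the data filtration enlarged by the whole source sample and the randomness of the $X$-CTM.

If $\tau<\infty$, take the sequence of observations after $\tau$. If $\tau=\infty$, take an independent IID sequence with law $G$. The resulting sequence is IID with law $G$ and is independent of the source sample. So (4) holds for a monitor run on it.

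This monitor coincides with the actual one when $t_0\le t_{\rm ad}<\infty$. The actual monitor never raises an alarm when $t_{\rm ad}=\infty$. Finally, the data up to $t_0$ are exchangeable, so $\mathbb P(t_{\rm ad}<t_0)\le\alpha'$. ∎

*Proposition 3.4.* Lemma B.3 applies because $Q_X=G_X$, and $\varepsilon\to0$ when $n_t=t^2$. By claim 2 and the Borel–Cantelli lemma, almost surely

$$
\hat q_i/t=(1+o(1))\,w(x_i)/n_t
$$

uniformly over the pool. The stream points thus carry total weight $O(1/t)$.

Apply the Glivenko–Cantelli theorem to the source sample with the bounded weight $w$. The weighted score distribution converges to that of $G$, uniformly over open and closed half-lines. Hence $P_t-P_t^\circ\to0$.

The $P_t^\circ$ are IID and $\log h$ is uniformly continuous, so the strong law gives the growth rate. ∎

### B.6 Proof of Theorem 3.5

For a sequence $(p_t)$ in $[0,1]$, define

$$
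W_k=\sqrt{12/2^k}\sum_{2^k<t\le2^{k+1}}(p_t-\tfrac12).
$$

Let $\mathcal T$ be the set of sequences for which, as $T\to\infty$,

$$
\frac1T\sum_{t\le T}p_t\to\frac12,\qquad \frac1T\sum_{t\le T}p_t^2\to\frac13,\qquad \frac1T\sum_{k\le T}\cos W_k\to e^{-1/2}.
$$

Membership in $\mathcal T$ does not depend on the first $m$ coordinates. The strong law and the central limit theorem give $\Lambda(\mathcal T)=1$.

*Step 1: The martingale.* We use the construction of Ville (1939). In the space of sequences $(p_t)_{t>m}$, choose open sets $O_j\supseteq\mathcal T^c$ with $\Lambda(O_j)\le2^{-j}$ for $j\ge1$. Set

$$
M_t=1-\sum_j\Lambda(O_j)+\sum_j\Lambda(O_j\mid p_{m+1},\dots,p_t),
$$

where conditioning means integrating out the remaining coordinates. This is a betting martingale. At any point of $O_j$, the $j$th conditional probability eventually equals $1$, because $O_j$ is open in the product topology. Hence $M_t\to\infty$ everywhere on $\mathcal T^c$.

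It remains to show that a split learner produces a sequence outside $\mathcal T$. Draw $r$ uniformly from $(0,1)$. By Fubini's theorem, it suffices to prove that $\mathbb P\{(P_t)\in\mathcal T\}=0$ under the joint law.

*Step 2: What membership in $\mathcal T$ requires.* Let $\mathcal A_j$ be generated by the seed and the first $j$ auxiliary observations, and let $\mathcal A=\sigma(\bigcup_j\mathcal A_j)$. Up to null sets, $r$ is $\mathcal A$-measurable.

Given $\mathcal A$, the $P_t$ are independent. With $d_t=\hat r_t-r$, integration of (5) gives

$$
\mathbb E[P_t\mid\mathcal A]=\frac12+\frac{d_t}2,\qquad \mathbb E[P_t^2\mid\mathcal A]=\frac13+\frac{(1+r)d_t+d_t^2}3.
$$

By the conditional strong law, almost surely on $\{(P_t)\in\mathcal T\}$ the running averages of $d_t$ tend to zero, and then so do those of $d_t^2$.

Consider the $\mathcal A$-measurable event on which these averages tend to zero. Since $\operatorname{Var}(P_t\mid\mathcal A)=\frac1{12}+O(|d_t|)$, on this event $\operatorname{Var}(W_k\mid\mathcal A)\to1$. The conditional mean of $W_k$ is

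$$
\Delta_k=\sqrt{3\cdot2^k}\,(\bar r_k-r),
$$

where $\bar r_k$ is the average of $\hat r_t$ over the $k$th block. The Lindeberg central limit theorem gives

$$
\mathbb E[\cos W_k\mid\mathcal A]-e^{-1/2}\cos\Delta_k\to0.
$$

The $W_k$ are conditionally independent, so the strong law applies once more. Up to a null set, $\{(P_t)\in\mathcal T\}$ is therefore contained in

$$
\mathcal B=\Big\{\frac1T\sum_{k\le T}\cos\Delta_k\to1\Big\}\in\mathcal A.
$$

*Step 3: No split learner meets this requirement.* Put $j_k=k_02^{k+1}$. The average $\bar r_k$ is $\mathcal A_{j_k}$-measurable. The posterior of $r$ given $\mathcal A_j$ is a beta law. Almost surely, after centering and scaling by $\sqrt j$, it converges to $\mathcal N(0,r(1-r))$. Thus

$$
\big|\mathbb E[\cos\Delta_k\mid\mathcal A_{j_k}]\big|\le\Big|\mathbb E\big[e^{\mathrm i\sqrt{3\cdot2^k}\,r}\,\big|\,\mathcal A_{j_k}\big]\Big|\longrightarrow e^{-3r(1-r)/(4k_0)}
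$$

almost surely. For every event $E\in\bigcup_j\mathcal A_j$, it follows that

$$
\limsup_k\mathbb E[\mathbf 1_E\cos\Delta_k]\le\mathbb E\big[\mathbf 1_E\,e^{-3r(1-r)/(4k_0)}\big].
$$

The integrands are bounded by $1$, so approximation in measure extends this inequality to every $E\in\mathcal A$. Take $E=\mathcal B$ and average over $k$. Dominated convergence gives

$$
\mathbb P(\mathcal B)\le\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-3r(1-r)/(4k_0)}\big].
$$

The exponential is strictly less than $1$ almost surely. Hence $\mathbb P(\mathcal B)=0$, which completes the proof. ∎
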